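# Convergence limits of extreme learning machines with fully complex hidden nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. [Incremental extreme learning machine with fully complex hidden nodes, Neurocomputing 71 (2008) 576–583] studied whether two networks with random complex hidden nodes converge: the incremental I-ELM and the least-squares C-ELM. This paper asks how fast they can converge. We consider nonholomorphic targets on a cube in $\mathbf C^d$ and locally bounded activations that are holomorphic outside a closed set $S$ of area zero. The hidden parameters are independent, with a bounded, almost everywhere continuous density whose compact support excludes zero weight vectors and zero nodes.

If $S$ has Hausdorff dimension $\alpha$, the squared error of I-ELM with $n$ nodes is not $O(n^{-\kappa})$ for any $\kappa>\alpha/(2d+\alpha)$. Thus no such activation has an exponent above $1/(d+1)$. This holds with probability one for additive nodes, and in mean for multiplicative nodes of any fixed order. For C-ELM with additive nodes, the limiting exponent is $1+\alpha/(2d)$, provided that $S$ satisfies a uniform covering condition with exponent $\alpha<2$.

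For smooth targets and suitable uniform sampling, both limits are attained in mean for every $\alpha\in[1,2)$. The activations arcsin, arccos and arcsinh attain them with $\alpha=1$. The covering condition cannot be dropped: we construct a bounded continuous activation with $\dim_H S=1$ for which C-ELM has the optimal exponent on every Sobolev class $H^r$, $r>0$.

*Keywords:* Complex activation function; I-ELM; C-ELM; Convergence rate; Saturation; Hausdorff dimension

## 1. Introduction

Extreme learning machines (ELMs) draw their hidden nodes at random and learn only the output weights. Huang et al. [8] carried the incremental method I-ELM [7] over to the fully complex activations of Kim and Adali [9]. They also treated its least-squares counterpart C-ELM [10]. Their theorems concern convergence and give no rates. Four later lines of work bear on the rates.

(1) Voigtlaender [15] characterized the universal complex activations under mild regularity assumptions. Entire activations are not universal, which corrects claims of [9] that were used in [8]. The principal branches of arcsin, arccos and arcsinh are universal because of their branch cuts. This result is qualitative.

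(2) Geuchen and Voigtlaender [5] obtained rates for activations that are smooth and not polyharmonic on some open set. An activation that is holomorphic almost everywhere never has this property. Geuchen et al. [4] found the best rate over all activations. Both works choose the hidden parameters deliberately.

(3) Berthier, Bach and Gaillard [2] studied noiseless stochastic gradient descent, of which I-ELM is an instance. They showed that irregular features slow it down even for regular targets, and we use this idea. Their lower bound concerns the mean error. Its hypothesis is expressed through the covariance operator of the features, so it does not by itself restrict the choice of activation.

(4) Bach [1] and Liu, Mao and Xu [11] gave upper bounds for least squares with random features. Mao and Xu [13] proved a saturation bound for ReLU$^k$ nodes on the sphere. It is sharp for well-separated parameters, but loses a power of $n$ for independent samples, which contain close pairs.

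These works leave open whether some fully complex activation can make I-ELM fast. In this paper we show that, under the assumptions of Section 2.2, none can. A network must use the singularities of its activation to learn a nonholomorphic target, and singularities confined to a small set are necessarily rough. I-ELM freezes every output weight, so later nodes must cancel this roughness.

C-ELM obeys a different limit. We prove it for additive nodes and uniformly thin singular sets by a deletion argument that needs no separation of the parameters. Examples then show that both limits are sharp, and that only C-ELM can escape its limit through an irregular singular set.

## 2. Preliminaries

### 2.1. Review of I-ELM and C-ELM

Let $D=2d$, and let $Z=[0,1]^{D}\subset\mathbf C^d$ have interior $Z^\circ$. A node of order $s$ is

$$g_\theta(\mathbf z)=\prod_{l=1}^s\sigma(\mathbf a_l\cdot\mathbf z+b),\qquad \theta=(\mathbf a_1,\dots,\mathbf a_s,b).$$

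It is *additive* if $s=1$. Draw $\theta_1,\theta_2,\dots$ independently from one law, and put $g_n=g_{\theta_n}$ and $u_n=g_n/\|g_n\|$, with the norm of $L^2(Z)$. For a target $f\in L^2(Z)$, the I-ELM residuals are

$$e_0=f,\qquad e_n=e_{n-1}-\beta_ng_n=e_{n-1}-\langle e_{n-1},u_n\rangle u_n. \tag{1}$$

The C-ELM residual $\tilde e_n$ is the component of $f$ orthogonal to $V_n=\operatorname{span}\{g_1,\dots,g_n\}$. Both residual norms are nonincreasing.

We also use (1) for independent, identically distributed $u_n$ with $\|u_n\|\in\{0,1\}$. Their covariance operator $Mx=\mathbb E[\langle x,u\rangle u]$ is positive and has trace at most one. The vectors $y_j=\langle e_{j-1},u_j\rangle u_j-Me_{j-1}$ are martingale differences, and

$$e_{k+n}=(I-M)^ne_k-\sum_{j=k+1}^{k+n}(I-M)^{k+n-j}y_j. \tag{2}$$

Let $Q_n$ be the spectral projection of $M$ for $[0,1/n]$. Since $(1-1/n)^n\ge1/4$ for $n\ge2$, (2) gives

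$$\mathbb E\|e_n\|^2\ge\mathbb E\|e_{k+n}\|^2\ge\tfrac1{16}\mathbb E\|Q_ne_k\|^2\qquad(n\ge2,\ k\ge0). \tag{3}$$

### 2.2. Symbols and definitions

The letters $c,C$ denote positive constants independent of $n$ and $R$. A *dyadic* integer is a power of two. A *cutoff* in an open set is a smooth function with values in $[0,1]$ and compact support in that set. We identify functions that agree almost everywhere, and call a function on $Z$ holomorphic if it is holomorphic in $Z^\circ$.

Elements of $L^2(Z)$ are extended by zero when we take Fourier transforms. The operator $\Pi_R$ is the Fourier projection onto $|\xi|\ge R$, and $H^r$ is the Sobolev space on the whole space.

A function $v$ is *of class $\mathcal B^t$* on an open set if $\|\Pi_R(\psi v)\|^2=O(R^{-t})$ for every cutoff $\psi$ in that set. For $t>0$ this is the local Besov class $B^{t/2}_{2,\infty}$. We use the following standard properties:

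- Membership is local and implies membership in $H^{t'/2}_{\rm loc}$ for $t'<t$.
- By a linear change of variables, an additive node with $\mathbf a\ne0$ is of class $\mathcal B^t$ on $O$ exactly when $\sigma$ is of that class on $\mathbf a\cdot O+b$.
- If $\sigma$ is of class $\mathcal B^t$ on $\mathbf C$, the bounds are uniform over any *compact family* of additive nodes. This means that $\theta$ ranges over a compact set on which $\mathbf a\ne0$.

**Definition 2.1.** A locally bounded Borel function $\sigma:\mathbf C\to\mathbf C$ is *fully complex* if it is holomorphic outside a closed set of area zero. Its *singular set* $S$ is the support of the distribution $\bar\partial\sigma$.

**Definition 2.2.** Let $1\le\alpha<2$. The set $S$ is *$\alpha$-thin* if, for all $0<\rho\le r$, its intersection with any disc of radius $r$ can be covered by $C(r/\rho)^\alpha$ discs of radius $\rho$.

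**Definition 2.3.** A sampling law is *admissible* if it has a bounded, almost everywhere continuous density and a compact support $\Theta$ on which all $\mathbf a_l\ne0$ and $\|g_\theta\|\ne0$.

The map $\theta\mapsto g_\theta$ is continuous into $L^2_{\rm loc}$ where all $\mathbf a_l\ne0$. Hence $\|g_\theta\|\asymp1$ on $\Theta$. In Sections 2.3 and 3, $\sigma$ is fully complex and the law is admissible.

### 2.3. Necessary lemmas

The first lemma expresses the conflict between smoothness and a small singular set.

**Lemma 2.1.** *An additive node of class $\mathcal B^t$ on an open set $O$, with $t>\dim_HS$, is holomorphic on $O$.*

**Proof.** Choose $\dim_HS<t'<t$. On $\mathbf a\cdot O+b$, the distribution $\bar\partial\sigma$ belongs to $H^{t'/2-1}_{\rm loc}$ and is supported on $S$. If $t'\ge2$, it vanishes because $S$ has area zero.

Otherwise, apply the following capacity theorem [6] with $r=1-t'/2$. For $0<r<1$, a compact planar set of Hausdorff dimension less than $2-2r$ supports no nonzero element of $H^{-r}(\mathbf R^2)$. □

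The substitution $\xi=\omega\bar{\mathbf a}$ gives, for every measurable $w\ge0$ on $\mathbf C$,

$$\int_{r_1\le|\mathbf a|\le r_2}\int_{\mathbf C}w(\omega)|\hat v(\omega\bar{\mathbf a})|^2\,d\omega\,d\mathbf a=\int|\hat v(\xi)|^2\int_{|\xi|/r_2\le|\omega|\le|\xi|/r_1}\frac{w(\omega)}{|\omega|^{D}}\,d\omega\,d\xi. \tag{4}$$

**Lemma 2.2.** *Let the nodes be additive, let $\Theta'\subset\Theta$ be compact, and let $M$ be the covariance of $u\mathbf 1_{\Theta'}$. Let $\psi$ be a cutoff in $Z^\circ$. Suppose that $\sigma$ is of class $\mathcal B^t$, $t\ge0$, on an open set containing $\mathbf a\cdot\operatorname{supp}\psi+b$ for all $\theta\in\Theta'$. Then, for $x\in L^2(Z)$, $R\ge1$ and dyadic $n$,*

$$\|\Pi_R(\psi x)\|\le\|Q_nx\|+CR^{-(D+t)/2}\sum_{m<n,\ m\text{ dyadic}}\sqrt m\,\|Q_mx\|. \tag{5}$$

**Proof.** The arguments $\mathbf a\cdot\mathbf z+b$ in question form a compact set. On it, replace $\sigma$ by $\tau=\eta\sigma$, where $\eta$ is a cutoff in the given open set that equals one on the compact set. For $v\in L^2(Z)$, the function

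$$b\mapsto\int\tau(\mathbf a\cdot\mathbf z+b)\overline{v(\mathbf z)}\,d\mathbf z$$

has Fourier transform $\hat\tau(\omega)\overline{\hat v(\omega\bar{\mathbf a})}$.

Apply Plancherel's theorem and (4) with $w=|\hat\tau|^2$. For $|\xi|\ge1$, the inner integral on the right of (4) is at most $C|\xi|^{-D-t}$. For $|\xi|\le1$, we have $|\hat v(\xi)|\le C\|v\|_{H^{-(D+t)/2}}$, since $v$ is supported in $Z$. The density is bounded, so

$$\|M^{1/2}(\psi v)\|\le C\|\psi v\|_{H^{-(D+t)/2}}.$$

By duality, $\psi M^{1/2}$ maps $L^2(Z)$ boundedly into $H^{(D+t)/2}$.

Now write $x=Q_nx+\sum_{m<n}(Q_m-Q_{2m})x$, summing over dyadic $m$. Each summand equals $M^{1/2}x_m$ with $\|x_m\|\le\sqrt{2m}\,\|Q_mx\|$. This proves (5). □

The next lemma is a pathwise version of (3).

**Lemma 2.3.** *Let $0<\kappa'<\kappa<1$. Almost surely on the event $\|e_n\|^2=O(n^{-\kappa})$, every fixed residual $e_k$ satisfies $\|Q_ne_k\|^2=O(n^{-\kappa'})$ along dyadic $n$.*

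**Proof.** Pair (2) with $T=Q_ne_k/\|Q_ne_k\|$, taking $T=0$ if $Q_ne_k=0$. This gives

$$\tfrac14\|Q_ne_k\|\le\|e_n\|+\Big|\sum_{j=k+1}^{k+n}\langle y_j,T_j\rangle\Big|,\qquad T_j=(I-M)^{k+n-j}T.$$

The $j$th summand has conditional mean zero. Its conditional variance is at most $\|e_{j-1}\|^2\langle MT_j,T_j\rangle\le\|e_{j-1}\|^2/n$.

For an integer $K$, retain only the summands for which $\|e_{j-1}\|^2\le Kj^{-\kappa}$. This selection is predictable, so the retained sum has variance at most $CKn^{-\kappa}$. By the Chebyshev inequality and the Borel–Cantelli lemma, it is almost surely $O(n^{-\kappa'/2})$ along dyadic $n$. On the stated event, some $K$ retains every summand. □

We next show that a space of small dimension cannot approximate many displaced copies of a rough node. Consider the maps $\gamma(\mathbf z)=\lambda U\mathbf z+\mathbf w$, where $\lambda>0$ and $U$ is unitary, with the measure $d\gamma=d\lambda\,dU\,d\mathbf w$. Additive nodes satisfy

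$$g_\theta\circ\gamma=g_{\theta\gamma},\qquad\theta\gamma=(\lambda U^{\mathrm T}\mathbf a,\ b+\mathbf a\cdot\mathbf w). \tag{6}$$

**Lemma 2.4.** *Let $\psi_0$ be a cutoff in an open set $O\subset Z$, and let $0<\varepsilon\le1$. Let $\Gamma=\Gamma^{-1}$ be a compact neighbourhood of the identity, sufficiently small in terms of these data. Fix $0<t<3$, $c_0>0$ and a compact family of additive nodes. Then there are $c,C$ with the following property.*

*If $R\ge1$, a node $g$ of the family satisfies $\|\Pi_R(\psi_0g)\|\ge c_0R^{-t/2}$, and $V\subset L^2(O)$ has dimension at most $n$, where $n\ge1$, then*

$$\big|\{\gamma\in\Gamma:\operatorname{dist}_{L^2(O)}(g\circ\gamma,V)\le cR^{-t/2}\}\big|\le CnR^{\varepsilon-D}. \tag{7}$$

*If $\sigma$ is of class $\mathcal B^t$ on $\mathbf C$, the right side can be replaced by $CnR^{-D}$.*

**Proof.** We may assume that $R$ is large. Fix an integer $J\ge3/\varepsilon$ and cutoffs $\psi_1,\dots,\psi_{2J}$ in $O$, with $\psi_{j+1}=1$ near $\operatorname{supp}\psi_j$. Take $\Gamma$ so small that $\lambda\le3/2$ and $\psi_{j+1}=1$ on $\gamma(\operatorname{supp}\psi_j)$. Put

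$$R_j=4^{-j}R,\qquad A_jv=\Pi_{R_j}(\psi_jv),\qquad\pi_\gamma v=\lambda^d\,v\circ\gamma.$$

The operators $A_j$ are contractions, and $\pi_\gamma$ is unitary.

The function $\pi_\gamma(I-\Pi_{R_{j+1}})(\psi_{j+1}v)$ has spectrum in $|\xi|\le3R_j/8$. Since $\hat\psi_j$ decreases rapidly,

$$\|A_j\pi_\gamma v-A_j\pi_\gamma A_{j+1}v\|\le CR^{-2}\|v\|_{L^2(O)}. \tag{8}$$

Taking $\gamma$ to be the identity shows that $\frac12c_0R^{-t/2}\le\|A_jg\|\le C$ for every $j$. Consequently some even $j<2J$ satisfies

$$\|A_{j+2}g\|\le K\|A_jg\|,\qquad K=CR^{\varepsilon/2}\ge1.$$

If $\sigma$ is of class $\mathcal B^t$, this holds with $j=0$ and a constant $K$.

Put $h=A_jg$ and $T=\Pi_{R_j/2}(\psi_jh)$. Then $\|T\|\le\|h\|$ and $\|T-\psi_jh\|\le CR^{-2}\|h\|$.

Let $\gamma$ belong to the set in (7). If $c$ is small, some $v\in V$ satisfies $\|\pi_\gamma g-v\|_{L^2(O)}\le\|h\|/4$. Put $x=A_{j+1}v$. Apply (8) to $g$ with $(j+1,\gamma)$, and to $\pi_\gamma g$ with $(j,\gamma^{-1})$. We obtain

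$$\|x\|\le2K\|h\|,\qquad\|h-A_j\pi_\gamma^{-1}x\|\le\|h\|/2.$$

Pairing with $h$ gives $|\langle x,\pi_\gamma(\psi_jh)\rangle|\ge\|h\|^2/2$, and therefore $|\langle x,\pi_\gamma T\rangle|\ge\|h\|^2/4$. If $P$ is the orthogonal projection onto $A_{j+1}V$, it follows that

$$\|P\pi_\gamma T\|\ge\|h\|/(8K). \tag{9}$$

On the other hand, Plancherel's theorem in $\mathbf w$ gives, for every $y\in L^2(\mathbf C^d)$,

$$\int_\Gamma|\langle y,\pi_\gamma T\rangle|^2d\gamma\le C\int|\hat y(\xi)|^2\int_{2/3}^{3/2}\!\!\int|\hat T(U\xi/\lambda)|^2\,dU\,d\lambda\,d\xi\le CR^{-D}\|y\|^2\|T\|^2.$$

Indeed, the unitary group is transitive on spheres, so the inner double integral is at most $C|\xi|^{-D}\|T\|^2$. It vanishes for $|\xi|<R_j/3$. This is the usual computation for the continuous wavelet transform.

Summing over an orthonormal basis of $A_{j+1}V$ yields $\int_\Gamma\|P\pi_\gamma T\|^2d\gamma\le CnR^{-D}\|h\|^2$. Thus (9) holds on a set of measure at most $CnK^2R^{-D}$. □

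For thin singular sets, roughness is present at every scale.

**Lemma 2.5.** *Let $S$ be $\alpha$-thin and let $\psi$ be a cutoff in $Z^\circ$. Over any compact family of additive nodes with $\psi\bar\partial g\ne0$, we have $\|\Pi_R(\psi g)\|\ge cR^{-\alpha/2}$ uniformly for all large $R$.*

**Proof.** Let $\varphi\ge0$ be smooth, supported in the unit ball, and of integral one. Put

$$\varphi_\rho=\rho^{-D}\varphi(\cdot/\rho),\qquad\nu=\psi\bar\partial g,\qquad h=\varphi_\rho*\nu.$$

By thinness, the support of $h$ occupies a fraction at most $C(\rho/r)^{2-\alpha}$ of any ball of radius $r\ge\rho$. The Cauchy–Schwarz inequality gives

$$\|\varphi_r*h\|^2\le C(\rho/r)^{2-\alpha}\|h\|^2. \tag{10}$$

The function $\varphi*\nu$ is nonzero, since both factors have nonzero entire Fourier transforms. These functions form a compact subset of $L^2$. Hence (10) with $r=1$ gives $\|h\|^2\ge c\rho^{\alpha-2}$, uniformly for small $\rho$.

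Next take $r=1/R=K\rho$ with a large constant $K$. Since $|\hat\varphi(\xi)|\ge1/2$ for $|\xi|\le1$, (10) gives $\|(I-\Pi_R)h\|^2\le\|h\|^2/2$. Thus $\|\Pi_Rh\|\ge cR^{1-\alpha/2}$.

Finally, $h=(\bar\partial\varphi_\rho)*(\psi g)-\varphi_\rho*(g\bar\partial\psi)$, so $\|\Pi_Rh\|\le CR\|\Pi_R(\psi g)\|+C$. The claim follows because $\alpha<2$. □

## 3. Convergence limits of fully complex ELM

### 3.1. Incremental learning

**Theorem 3.1.** *Let $\sigma$ be fully complex, let $\alpha=\dim_HS$, and draw additive nodes from an admissible law. For every nonholomorphic $f\in L^2(Z)$ and every $\kappa>\alpha/(2d+\alpha)$,*

$$\limsup_{n\to\infty}n^\kappa\|e_n\|^2=\infty$$

*with probability one. In particular, this holds for every $\kappa>1/(d+1)$.*

**Proof.** We may assume that $\kappa<1$. Fix $\kappa'$ with $\alpha/(D+\alpha)<\kappa'<\kappa$, and let $\mathcal A$ be the event $\|e_n\|^2=O(n^{-\kappa})$.

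Let $\Omega_t$ be the largest open set on which $\sigma$ is of class $\mathcal B^t$. The nodes of that class on $Z^\circ$ are those with parameters in

$$\Theta_t=\{\theta\in\Theta:\mathbf a\cdot Z^\circ+b\subset\Omega_t\}.$$

This set is compact, because a point of $\mathbf a\cdot Z^\circ+b$ remains in that image under small changes of $\theta$. Consider the assertion

> $P(t)$: almost surely on $\mathcal A$, every $k$ with $\beta_k\ne0$ has $\theta_k\in\Theta_t$.

The assertion $P(0)$ is trivial. Assume $P(t)$, and replace each $u_k$ by $u_k\mathbf 1_{\Theta_t}(\theta_k)$. Almost surely on $\mathcal A$, this changes no residual.

Lemma 2.3, applied to the modified process, gives $\|Q_ne_k\|=O(n^{-\kappa'/2})$ along dyadic $n$, almost surely on $\mathcal A$. Apply (5) with a dyadic $n\asymp R^{D+t}$. For every cutoff $\psi$ in $Z^\circ$,

$$\|\Pi_R(\psi e_k)\|^2=O\big(R^{-\kappa'(D+t)}\big).$$

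Since $\beta_kg_k=e_{k-1}-e_k$, this proves $P(\kappa'(D+t))$.

The iterates of $t\mapsto\kappa'(D+t)$ tend to $D\kappa'/(1-\kappa')>\alpha$. Therefore $P(t)$ holds for some $t>\alpha$. By Lemma 2.1, almost surely on $\mathcal A$ all the networks $f-e_n$ are holomorphic, and so is their $L^2$ limit $f$. Hence $\mathbb P(\mathcal A)=0$. □

The multiplicative nodes of [8] obey the same limit in mean.

**Theorem 3.2.** *Let $\sigma$ be fully complex, let $\alpha=\dim_HS$, and draw nodes of any fixed order $s$ from an admissible law. For every nonholomorphic $f\in L^2(Z)$ and every $\kappa>\alpha/(2d+\alpha)$,*

$$\limsup_{n\to\infty}n^\kappa\,\mathbb E\|e_n\|^2=\infty.$$

**Proof.** Suppose that $\mathbb E\|e_n\|^2\le Cn^{-\kappa}$, where again we may take $\kappa<1$.

*Step 1: The nodes in use lie near spaces of small dimension.* Let $W$ be the closed span of all residuals obtainable from $f$ with parameters in $\Theta$. By (1), a node that is not orthogonal to $W$ belongs to $W$. Thus $\Theta_+=\{\theta\in\Theta:g_\theta\in W\}$ is compact and relatively open in $\Theta$. All other nodes receive weight zero, so we may replace $u$ by $u\mathbf 1_{\Theta_+}$.

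The functions $q_k(\theta)=\mathbb E|\langle e_{k-1},u_\theta\rangle|^2$ are continuous. Since $\Theta$ is the support of the law, at least one of them is positive at each point of $\Theta_+$. By compactness, a finite sum of them is bounded below on $\Theta_+$. By (1) and (3),

$$\mathbb E\big[q_k(\theta)\|Q_nu_\theta\|^2\big]=\mathbb E\|Q_n(e_{k-1}-e_k)\|^2\le Cn^{-\kappa}.$$

Hence $\operatorname{tr}(MQ_n)\le Cn^{-\kappa}$. Summation over dyadic intervals shows that $M$ has $O(n^{1-\kappa})$ eigenvalues above $1/n$. Taking spans of eigenvectors, we obtain for every $m$ a space $V$ with $\dim V\le m$ and

$$\mathbb E\big[\mathbf 1_{\Theta_+}\operatorname{dist}(g_\theta,V)^2\big]\le Cm^{-p},\qquad p=\frac{\kappa}{1-\kappa}>\frac\alpha D. \tag{11}$$

*Step 2: Isolation of one factor.* Since $f$ is not holomorphic and $e_n\to0$ in mean square, the nonholomorphic nodes in $\Theta_+$ have positive probability. Choose one, with parameter $(\mathbf a_1^0,\dots,\mathbf a_s^0,b^0)$, at which the density is continuous and positive. A product neighbourhood of this parameter lies in $\Theta_+$ and has density bounded below.

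There is a point $\mathbf z_0\in Z^\circ$ in no neighbourhood of which this node is holomorphic. One factor, say the first factor $g^0$, has the same property. No factor vanishes almost everywhere near $\mathbf z_0$.

For $l\ge2$ we can therefore choose a smooth $\chi_l$, supported near $\mathbf a_l^0$, such that

$$\Phi(\mathbf z,b)=\prod_{l\ge2}\int\chi_l(\mathbf a)\sigma(\mathbf a\cdot\mathbf z+b)\,d\mathbf a$$

is nonzero at $(\mathbf z_0,b^0)$. This function is smooth for $\mathbf z\in Z^\circ$, as one sees by substituting $\mathbf a\cdot\mathbf z+b$ for one coordinate of $\mathbf a$. Choose a small ball $O$ about $\mathbf z_0$ on whose closure $\Phi(\cdot,b)\ne0$ for $b$ near $b^0$.

Integrating out $\mathbf a_2,\dots,\mathbf a_s$ in (11) gives

$$\int\operatorname{dist}_{L^2(O)}\big(\Phi(\cdot,b)\,g_{(\mathbf a,b)},V\big)^2\,d\mathbf a\,db\le Cm^{-p},$$

where the integral is over a neighbourhood of $(\mathbf a_1^0,b^0)$.

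Choose $\alpha<t<\min(3,Dp)$, and then $\varepsilon>0$ with $(D-3\varepsilon)p>t$. Put $m=\lceil R^{D-3\varepsilon}\rceil$. By Jackson's theorem, $1/\Phi(\cdot,b)$ is uniformly within $CR^{-2}$ on $O$ of a polynomial of degree at most $R^{\varepsilon/D}$ in the real coordinates. Let $V'$ be spanned by the products of such polynomials with elements of $V$. Then $\dim V'\le CR^{D-2\varepsilon}$ and

$$\int\operatorname{dist}_{L^2(O)}(g_{(\mathbf a,b)},V')^2\,d\mathbf a\,db\le Cm^{-p}+CR^{-4}=o(R^{-t}). \tag{12}$$

*Step 3: Contradiction.* Let $\psi_0$ be a cutoff in $O$ that equals one near $\mathbf z_0$. By Lemma 2.1, $\|\Pi_R(\psi_0g^0)\|\ge R^{-t/2}$ for arbitrarily large $R$. For such $R$, the exceptional set in Lemma 2.4 has measure $O(R^{-\varepsilon})$. Hence

$$\int_\Gamma\operatorname{dist}_{L^2(O)}(g^0\circ\gamma,V')^2\,d\gamma\ge cR^{-t}.$$

By (6), the image of $d\gamma$ in the parameter space has bounded density. For small $\Gamma$, it is supported in the neighbourhood used in (12). This is a contradiction. □

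### 3.2. Least-squares learning

**Theorem 3.3.** *Let $\sigma$ be fully complex with an $\alpha$-thin singular set, and draw additive nodes from an admissible law. For every nonholomorphic $f\in L^2(Z)$ and every $\kappa>1+\alpha/(2d)$,*

$$\mathbb P\big(\|\tilde e_n\|^2\le xn^{-\kappa}\big)\le Cx^{1/9}\qquad(n\ge1,\ x>0), \tag{13}$$

*and $n^\kappa\|\tilde e_n\|^2\to\infty$ with probability one. If $\sigma$ is also of class $\mathcal B^\alpha$ on $\mathbf C$, then (13) holds for $\kappa=1+\alpha/(2d)$ as well.*

**Proof.** We may assume that $\kappa\le2$ and that $x$ is small. There are a closed ball $B\subset Z^\circ$, a smooth $\phi$ supported in $B$, and an index $l$ such that

$$\ell(v)=\int v\,\frac{\partial\phi}{\partial\bar z_l}\,d\mathbf z$$

does not vanish at $f$. This functional vanishes at every node whose parameter lies outside the compact set

$$\Theta_B=\{\theta\in\Theta:(\mathbf a\cdot B+b)\cap S\ne\emptyset\}.$$

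*Step 1: Distance of one node from the others.* Let $\psi_0$ be a cutoff in $Z^\circ$ that equals one near $B$. Choose $\varepsilon\in(0,1]$ with $1+\alpha/(D-\varepsilon)<\kappa$. In the endpoint case, use the last assertion of Lemma 2.4 and read $\varepsilon=0$ below.

For small $\Gamma$, all nodes with parameters in $\Theta_B\Gamma$ satisfy $\psi_0\bar\partial g\ne0$. Lemmas 2.5 and 2.4 therefore apply to them with $t=\alpha$ and $O=Z^\circ$.

Integrate (7) over $\theta\in\Theta_B\Gamma$. For each $\gamma$, the map $\theta\mapsto\theta\gamma$ has Jacobian $\lambda^D\asymp1$, and the image of $\Theta_B\Gamma$ contains $\Theta_B$. Fubini's theorem gives

$$\mathbb P\big(\theta\in\Theta_B,\ \operatorname{dist}(g_\theta,V)\le cR^{-\alpha/2}\big)\le CkR^{\varepsilon-D}$$

whenever $R\ge1$ and $\dim V\le k$.

Let $\delta_{k,i}$ be the distance from $g_i$ to the span of the other nodes among $g_1,\dots,g_k$. Put

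$$\Sigma_k=\sum_{i\le k,\ \theta_i\in\Theta_B}\delta_{k,i}^{-2}.$$

Condition on the other nodes and integrate the preceding tail bound. Since $\alpha<D-\varepsilon$,

$$\mathbb E\Sigma_k\le Ck\int_0^\infty\min(1,kR^{\varepsilon-D})R^{\alpha-1}dR\le Ck^\kappa. \tag{14}$$

*Step 2: Deletion of one node.* Let $\beta_{k,i}$ be least-squares weights for the first $k$ nodes. The projections of $f$ before and after deleting $g_i$ differ by $\beta_{k,i}$ times the component of $g_i$ orthogonal to the other nodes. This gives the classical regression identity: the deletion raises the squared error by

$$X_{k,i}=|\beta_{k,i}|^2\delta_{k,i}^2.$$

Put $\tau=xn^{-\kappa}$, and let $\mathcal A$ be the event $\|\tilde e_n\|^2\le\tau$. On $\mathcal A$ we have $|\ell(f-\tilde e_k)|\ge|\ell(f)|/2$ for $k\ge n$. Thus $\sum_{\theta_i\in\Theta_B}|\beta_{k,i}|\ge c_1$ for a constant $c_1>0$. By the Cauchy–Schwarz inequality,

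$$\sum_{i\le k}X_{k,i}\ge c_1^2/\Sigma_k\qquad\text{on }\mathcal A. \tag{15}$$

*Step 3: Reversal of time.* Let $\mathcal G_k$ consist of the events invariant under permutations of $\theta_1,\dots,\theta_k$. These sigma-fields decrease with $k$. Since $X_{k,k}=\|\tilde e_{k-1}\|^2-\|\tilde e_k\|^2$, the variable $Y_k=\min(1,X_{k,k}/\tau)$ is $\mathcal G_{k-1}$-measurable. Exchangeability gives

$$m_k:=\mathbb E[Y_k\mid\mathcal G_k]=\frac1k\sum_{i\le k}\min(1,X_{k,i}/\tau).$$

Because $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E[e^{m_k/2-Y_k}\mid\mathcal G_k]\le1$. Conditioning successively on $\mathcal G_{n+1},\dots,\mathcal G_N$ yields

$$\mathbb E\exp\Big(\sum_{n<k\le N}(m_k/2-Y_k)\Big)\le1. \tag{16}$$

On $\mathcal A$, telescoping gives $\sum_{k>n}Y_k\le1$, while (15) gives

$$m_k\ge\frac1k\min\Big(1,\frac{c_1^2}{\tau\Sigma_k}\Big)\ge\frac1k\Big(1-\frac{\tau\Sigma_k}{c_1^2}\Big).$$

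Take $N=Kn$ and $\Lambda=\sum_{n<k\le N}1/k\ge\log(K/2)$. On $\mathcal A$, at least one of the sums $\sum m_k$ and $\sum\tau\Sigma_k/(c_1^2k)$, taken over $n<k\le N$, is at least $\Lambda/2$. By (14), (16) and Markov's inequality,

$$\mathbb P(\mathcal A)\le e^{1-\Lambda/4}+C\tau N^\kappa\le CK^{-1/4}+CxK^2.$$

The choice $K=\lceil x^{-4/9}\rceil$ proves (13).

For the almost sure assertion, use (13) with an exponent $\kappa_1$ strictly between $1+\alpha/D$ and $\kappa$, and with $x=n^{-(\kappa-\kappa_1)/2}$. The Borel–Cantelli lemma along dyadic $n$, followed by monotonicity, completes the proof. □

**Remark 1.** Theorems 3.1–3.3 apply to each fixed nonholomorphic target, including $f(\mathbf z)=\bar z_1$. Additional smoothness of the target does not remove these limits.

## 4. Verification of sharpness

In this section the nodes are additive and are drawn uniformly from

$$\Theta(L)=\{1\le|\mathbf a|\le L,\ |b|\le L^2\},$$

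where $L$ is a sufficiently large constant.

### 4.1. Upper bounds

Fix a cutoff $\psi$ that equals one on $Z$ and is supported in $|\mathbf z|\le2\sqrt D$. For $t>0$, consider the conditions

$$\|\psi g_\theta\|\le C,\qquad\|\Pi_R(\psi g_\theta)\|^2\le CR^{-t}\qquad(R\ge1), \tag{17}$$

$$\mathbb E|\langle g_\theta,v\rangle|^2\ge c\|v\|^2_{H^{-(D+t)/2}}\qquad(v\in L^2(Z)). \tag{18}$$

The next lemma does not require a fully complex activation. Its first part refines Maurey's sampling argument in the spirit of Makovoz [12]. Its second part is an endpoint version of the upper bound in [2].

**Lemma 4.1.** *Assume (17) and (18), and let $f\in H^{(D+t)/2}$. Then*

$$\mathbb E\|\tilde e_n\|^2\le C\|f\|^2_{H^{(D+t)/2}}\,n^{-1-t/D},$$

*where $C$ depends only on $d$, $t$ and the constants in the assumptions. Zero nodes are permitted in this assertion. If the law is admissible, then also $\mathbb E\|e_n\|^2=O(n^{-t/(D+t)})$.*

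**Proof.** Write $H=H^{(D+t)/2}$. By (18) and the Riesz representation theorem, every $F\in H$ equals $\mathbb E[q(\theta)g_\theta]$ on $Z$ for some $q$ with $\mathbb E|q|^2\le C\|F\|_H^2$.

Put $\Delta_n=\sup_\theta\mathbb E\operatorname{dist}(g_\theta,V_n)^2$, and let $P_n$ project onto $V_n$. Given the first $n$ nodes, the element

$$P_nF+\frac1n\sum_{i=n+1}^{2n}q(\theta_i)(I-P_n)g_i$$

of $V_{2n}$ has mean $F$. Computing its variance gives

$$\mathbb E\operatorname{dist}(F,V_{2n})^2\le C\|F\|_H^2\,\Delta_n/n. \tag{19}$$

By (17), the function $F_R=(I-\Pi_R)(\psi g_\theta)$ satisfies

$$\|g_\theta-F_R\|^2_{L^2(Z)}\le CR^{-t},\qquad\|F_R\|_H^2\le CR^D. \tag{20}$$

Thus $\Delta_{2n}\le CR^{-t}+CR^D\Delta_n/n$. Taking $R^D$ to be a small multiple of $n$ gives, for large $n$,

$$\Delta_{2n}\le Cn^{-t/D}+2^{-1-t/D}\Delta_n.$$

Iteration and monotonicity give $\Delta_n\le Cn^{-t/D}$. Now (19) proves the first assertion.

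For the second, put $\kappa=t/(D+t)$. Condition (18) gives $|\langle F,v\rangle|\le C\|F\|_H\|M^{1/2}v\|$, and hence $\|(I-M)^nF\|^2\le C\|F\|_H^2/n$. Using (20) with $R^{D+t}=n$, we obtain

$$\|(I-M)^nf\|^2\le C/n,\qquad\sup_\theta\|(I-M)^nu_\theta\|^2\le Cn^{-\kappa}. \tag{21}$$

Let $x_n=\mathbb E\|e_n\|^2$. Since $\mathbb E|\langle e_{j-1},u_j\rangle|^2=x_{j-1}-x_j$, orthogonality of the martingale differences in (2) gives

$$x_n\le\frac Cn+C\sum_{j\le n}(x_{j-1}-x_j)(n-j+1)^{-\kappa}.$$

Summing over $n\le N$ and using monotonicity, we find $Nx_N\le CN^{1-\kappa}$. □

### 4.2. Activations that attain the limits

**Example 1.** Let $\sigma$ be the principal branch of arcsin, arccos or arcsinh, and put $\alpha=1$. The singular set consists of two rays, so it is $1$-thin. Locally, $\sigma$ is bounded and has bounded variation. Therefore $\int_K|\sigma(\zeta+h)-\sigma(\zeta)|^2d\zeta=O(|h|)$ for compact $K$. Thus $\sigma$ is of class $\mathcal B^1$, and (17) holds with $t=1$.

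We verify (18). The law is invariant under $(\mathbf a,b)\mapsto(i\mathbf a,ib)$, and $\operatorname{arcsinh}\zeta=-i\arcsin(i\zeta)$. It suffices to treat arcsin and arccos. Up to a factor of modulus one, both have the form

$$c_*+\operatorname{sgn}(\operatorname{Im}\zeta)\operatorname{arccosh}\zeta\qquad(\operatorname{Re}\zeta>1),$$

with $|c_*|\le\pi/2$.

Restrict the parameters to $1\le|\mathbf a|\le2$ and $b=x+iy$, where $L\le x\le L+1$ and $|y|\le y_0=2\sqrt D+1$. Write $\|v\|_*=\|v\|_{H^{-(D+1)/2}}$ and

$$G_v(\mathbf a,y)=\int_Z\operatorname{sgn}(\operatorname{Im}(\mathbf a\cdot\mathbf z)+y)\,\overline{v(\mathbf z)}\,d\mathbf z.$$

The derivative $\partial_yG_v$ is supported in $|y|\le y_0-1$, and $G_v=\frac12\operatorname{sgn}*\,\partial_yG_v$. Hence the $L^2(-y_0,y_0)$ norm of $G_v$ is comparable to the $H^{-1}(\mathbf R)$ norm of $\partial_yG_v$. The Fourier transform of this derivative has modulus $2|\hat v(ir\bar{\mathbf a})|$. Substituting $\xi=ir\bar{\mathbf a}$ gives

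$$\iint|G_v|^2\,dy\,d\mathbf a\asymp\int\frac{|\hat v(\xi)|^2}{|\xi|^{D-1}(1+|\xi|^2)}\,d\xi\asymp\|v\|_*^2. \tag{22}$$

For $|\xi|\le1$ we have again used $|\hat v(\xi)|\le C\|v\|_*$.

Cauchy's estimates give the multi-index expansion

$$\frac{\operatorname{arccosh}(\mathbf a\cdot\mathbf z+b)}{\operatorname{arccosh}b}=1+\sum_{\nu\ne0}c_\nu(\mathbf a,b)\mathbf z^\nu,\qquad|c_\nu|\le(C/L)^{|\nu|}.$$

Also, $\|\bar{\mathbf z}^\nu v\|_*\le C^{|\nu|}\|v\|_*$. These constants do not depend on $L$.

Apply (22) term by term. In $L^2$ of the restricted parameter region, $\langle g_\theta,v\rangle/\operatorname{arccosh}b$ differs from $G_v$ by at most $C(L^{-1}+1/\log L)\|v\|_*$. For large $L$, this proves (18).

**Example 2.** For a probability measure $\mu$ supported in a unit disc, put

$$\mathcal C\mu(\zeta)=\frac1\pi\int\frac{d\mu(w)}{\zeta-w},\qquad\text{so that }\bar\partial\,\mathcal C\mu=\mu.$$

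Suppose that $\sigma=\mathcal C\mu$ is bounded and that, for some $t>0$ and $L_0>1$,

$$\int_{R\le|\omega|\le L_0R}|\hat\mu(\omega)|^2d\omega\asymp R^{2-t}\qquad(R\ge1). \tag{23}$$

If a cutoff $\eta$ equals one near $\operatorname{supp}\mu$, then $\bar\partial(\eta\sigma)-\mu$ is smooth and compactly supported. By (23), $\sigma$ is of class $\mathcal B^t$, so (17) holds.

For $1\le|\mathbf a|\le L_0$, let $G(b)=\langle g_{(\mathbf a,b)},v\rangle$. The distribution $\bar\partial G$ is supported in $\operatorname{supp}\mu-\mathbf a\cdot Z$ and has Fourier transform $\hat\mu(\omega)\overline{\hat v(\omega\bar{\mathbf a})}$. On any disc containing the $1$-neighbourhood of this set, the $L^2$ norm of $G$ is at least $c\|\bar\partial G\|_{H^{-1}}$.

Use (4) with $w=|\hat\mu|^2/(1+|\omega|^2)$. The inner integral is at least $c(1+|\xi|)^{-D-t}$. For large $\xi$ this follows from (23). For bounded $\xi$ it follows from the analyticity of $\hat\mu$ and $\hat\mu(0)=1$. This proves (18).

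Now fix $1<\alpha<2$. Take the natural measure on a four-corner Cantor set with contraction ratio $4^{-1/\alpha}$, placed in the unit disc. This set is $\alpha$-thin and has Hausdorff dimension $\alpha$. Discs of radius $r\le1$ centred on it have measure $\asymp r^\alpha$. Since $\alpha>1$, $\mathcal C\mu$ is bounded and continuous; such functions are classical [3]. Moreover,

$$\int|\hat\mu(\omega)|^2e^{-|\omega|^2/R^2}d\omega=\pi R^2\iint e^{-R^2|w-w'|^2/4}\,d\mu(w)\,d\mu(w')\asymp R^{2-\alpha}.$$

In particular, $\int_{|\omega|\le R}|\hat\mu|^2\le CR^{2-\alpha}$ for $R\ge1$. For large $K$ and $R\ge K$, the regions $|\omega|<R/K$ and $|\omega|>KR$ therefore carry less than half of the weighted integral. This proves (23) with $t=\alpha$ and $L_0=K^2$.

The activations of Example 1 and these Cantor activations are holomorphic and nonconstant on the connected set $\mathbf C\setminus S$. No node vanishes, so the law is admissible.

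**Theorem 4.1.** *Let $\sigma$ be the principal branch of arcsin, arccos or arcsinh, with $\alpha=1$, or the Cantor activation of Example 2, with $1<\alpha<2$. Draw additive nodes uniformly from $\Theta(L)$, with $L$ sufficiently large. Then every $f\in H^{d+\alpha/2}$ satisfies*

$$\mathbb E\|e_n\|^2\asymp n^{-\alpha/(2d+\alpha)}\qquad\text{if }\|f\|_{L^2(Z)}\ne0,$$

$$\mathbb E\|\tilde e_n\|^2\asymp n^{-1-\alpha/(2d)}\qquad\text{if }f\text{ is not holomorphic on }Z.$$

**Proof.** Lemma 4.1 gives both upper bounds. The endpoint case of Theorem 3.3 gives the lower bound for C-ELM.

Put $\kappa=\alpha/(D+\alpha)$, and let $g$ be a nonholomorphic node. By (21), $\|Q_mg\|\le Cm^{-\kappa/2}$. Lemmas 2.5 and 2.2 give, for large $R$ and dyadic $n$,

$$cR^{-\alpha/2}\le\|Q_ng\|+CR^{-(D+\alpha)/2}n^{(1-\kappa)/2}.$$

Take $R=Kn^{1/(D+\alpha)}$, with $K$ large depending on $g$. Then $\liminf n^{\kappa}\|Q_ng\|^2>0$ along dyadic $n$.

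We have $e_1=f-\beta_1g_1$ and $\|Q_nf\|^2=O(1/n)$. By (3), Fatou's lemma and monotonicity, it remains to show that with positive probability $g_1$ is nonholomorphic and $\beta_1\ne0$.

Suppose not. Nonholomorphic nodes have an open set of parameters, so by continuity all such nodes in the interior of $\Theta(L)$ are orthogonal to $f$. Fix $1<|\mathbf a|<L$. The function $G(b)=\langle g_{(\mathbf a,b)},f\rangle$ is continuous on the open bias disc. On the open set where $G\ne0$, the set $\mathbf a\cdot Z+b$ misses $S$, so $G$ is holomorphic there.

Radó's theorem [14] states that a continuous function on a disc that is holomorphic off its zero set is holomorphic. Our $G$ vanishes on the nonempty open intersection of the disc with $S-\mathbf a\cdot Z^\circ$. Hence it vanishes identically. This contradicts (18) with $v=f$. □

**Remark 2.** For $d=1$ and the three activations tested in [8], the root mean square errors in Theorem 4.1 have orders $n^{-1/6}$ for I-ELM and $n^{-3/4}$ for C-ELM. The first order applies even to the entire target $\sin z$ used there. Our sampling region differs from that of the simulations in [8].

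**Remark 3.** Letting $\alpha\to2$ shows that the value $1/(d+1)$ in Theorem 3.1 cannot be lowered.

### 4.3. An activation that separates the two machines

Thinness is required at all scales in Theorem 3.3. We now construct an activation with two singular parts, at least one of which behaves smoothly at each scale.

**Theorem 4.2.** *Fix $d$ and a sufficiently large $L$, and draw additive nodes uniformly from $\Theta(L)$. There is a bounded continuous fully complex activation with $\dim_HS=1$ such that, for every $r>0$,*

$$\sup_{\|f\|_{H^r}\le1}\mathbb E\|\tilde e_n\|^2\le n^{-r/d+o(1)}. \tag{24}$$

*For the same nodes, every nonholomorphic $f\in L^2(Z)$ and every $\kappa>1/(2d+1)$ satisfy $\limsup n^\kappa\|e_n\|^2=\infty$ with probability one.*

**Proof.** Put $\zeta_k=(-1)^k\,10D$, $t_k=2k+3$ and $\rho_k=(D+t_k)/2$. We construct probability measures $\mu_k$ supported in the unit disc about $\zeta_k$. Each is a finite convex combination of translates of one bump, whose density is proportional to $(r_k^2-|\zeta|^2)_+^k$.

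*Step 1: The rate supplied by $\mu_k$.* The transform $\hat\mu_k$ is a constant multiple of

$$P(\omega)\,J_{k+1}(r_k|\omega|)\,|\omega|^{-k-1},$$

where $J_{k+1}$ is a Bessel function and $P$ is a finite exponential sum. The circular means of $|P|^2$ tend to the sum of the squared weights. The asymptotics of $J_{k+1}$ therefore give (23) with $t=t_k$ and $L_0=2$.

Consider $\mathcal C\mu_k+\mathcal C\mu'$, where $\mu'$ is any probability measure with bounded density in the opposite unit disc. Retain only the nodes with $1\le|\mathbf a|\le2$ and $|b-\zeta_k|\le4\sqrt D$, and replace the others by zero. This can only increase the least-squares error.

On the arguments seen by the retained nodes, $\mathcal C\mu'$ is holomorphic, with derivative bounds independent of $\mu'$. It does not change $\bar\partial G$ on the retained bias disc. Hence Example 2 gives (17) and (18) with constants independent of $\mu'$. By Lemma 4.1, there is an $N_k$, also independent of $\mu'$, such that

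$$\sup_{\|f\|_{H^{\rho_k}}\le1}\mathbb E\|\tilde e_n\|^2<n^{-t_k/D}\qquad(n\ge N_k). \tag{25}$$

We choose the $N_k$ to be strictly increasing.

*Step 2: Alternate refinement.* Start with single bumps $\mu_1,\mu_2$ of radius $1/2$, centred at $\zeta_1,\zeta_2$. Suppose that $\mu_k$ and $\mu_{k+1}$ are given. They determine $N_k$, $N_{k+1}$ and $\sigma_k=\mathcal C\mu_k+\mathcal C\mu_{k+1}$.

For fixed $n$, the left side of (25) is upper semicontinuous under uniform changes of the activation. Indeed, the squared distance to a span is an infimum of continuous functions and is bounded by $\|f\|^2$. Fatou's lemma handles the expectation. Relative compactness of the Sobolev ball in $L^2(Z)$ handles the supremum.

We can thus choose $\varepsilon_k>0$ such that (25) holds for $N_k\le n\le N_{k+1}$ and every activation within $2\varepsilon_k$ of $\sigma_k$. For $k>1$, require also $\varepsilon_k\le\varepsilon_{k-1}/2$.

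To construct $\mu_{k+2}$, take a square grid of mesh $h$. Move the $\mu_k$-mass of each square into a bump at its centre, of radius

$$r_{k+2}=h^{2-1/(k+1)}.$$

The density of $\mu_k$ is bounded. Squares within $3h$ of a point change the Cauchy transform there by $O(h+h^2/r_{k+2})$. A square at distance $\delta\ge3h$ changes it by $O(h^3/\delta^2)$. Therefore

$$\|\mathcal C\mu_{k+2}-\mathcal C\mu_k\|_\infty=O\big(h^{1/(k+1)}+h\log(1/h)\big).$$

Choose $h\le r_k/4$ so small that this norm is at most $\varepsilon_k$ and $r_{k+2}\le h/10$. The new support lies within $h$ of the old one. Thus all later supports of the same parity lie within $r_k$ of $\operatorname{supp}\mu_k$. In particular, they remain in the prescribed unit discs.

*Step 3: The limit.* The functions $\sigma_k$ converge uniformly to a bounded continuous $\sigma$, and $\|\sigma-\sigma_k\|_\infty\le2\varepsilon_k$. At the stage with mesh $h$, the part of $S$ near $\zeta_k$ is covered by $O(h^{-2})$ disjoint discs of radius $2h^{2-1/(k+1)}$. Hence $S$ is totally disconnected and $\dim_HS\le1$.

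The function $\sigma$ is nonconstant, because $\bar\partial\sigma$ has total mass two. By Painlevé's theorem, compact sets of length zero are removable for bounded holomorphic functions [3]. Together with Liouville's theorem, this gives $\dim_HS=1$. Since $\mathbf C\setminus S$ is connected, no node vanishes. Theorem 3.1 now gives the assertion about I-ELM.

Finally, let $\|f\|_{H^r}\le1$ and $N_k\le n\le N_{k+1}$, with $\rho_k\ge r$. Choose $R$ such that $1+R^2=n^{t_k/(D\rho_k)}$, and apply (25) to $(I-\Pi_R)f$. Then

$$\mathbb E\|\tilde e_n\|^2\le2(1+R^2)^{-r}+2(1+R^2)^{\rho_k-r}n^{-t_k/D}=4n^{-rt_k/(D\rho_k)}.$$

Since $t_k/(D\rho_k)\to1/d$, this proves (24). □

**Remark 4.** The exponent in (24) is optimal for nodes chosen independently of the target. The unit ball of $H^r$ contains $2n$ disjointly supported bumps in $Z$ with equal squared $L^2$ norms of order $n^{-r/d}$. Any space of dimension $n$ captures at most half of their total energy.

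**Remark 5.** The limit for I-ELM comes from analyticity. The Cauchy transform of a single bump from Step 1 is not fully complex. For it, Lemma 4.1 gives $\mathbb E\|e_n\|^2=O(n^{-t_k/(D+t_k)})$ on smooth targets. This exponent tends to one as $k\to\infty$, in every dimension.

## 5. Conclusions

For admissible sampling and nonholomorphic targets, the Hausdorff dimension of the singular set limits the convergence of fully complex I-ELM. The supremum of the attainable exponents of the mean squared error is exactly $1/(d+1)$, and products of a fixed number of factors do not raise it. C-ELM with additive nodes has its own sharp limit when the singular set is thin at all scales. Without thinness, it can reach the optimal Sobolev exponents.

The almost sure bounds and the results for C-ELM are proved only for additive nodes. We have not treated orders that vary with $n$, or sampling laws whose support is unbounded or contains a zero weight vector.
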